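# Two Displacements Suffice: A Short Proof of the Linearization Error Bound under Natural Gradient Descent

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Training of a deep neural network (DNN) is often studied by replacing the network with its linearization at initialization [Jacot et al., 2018, Lee et al., 2019]. For natural gradient descent [Amari, 1998], Rudner et al. [2019, Theorem 1] bounded the error that this replacement causes at an arbitrary test input, for any width and any initialization. Their proof differentiates the gap between the two predictions and controls it with a lemma on the difference of two natural neural tangent kernels. Karakida and Osawa [2020] also work with a difference of kernels, to show that the gap vanishes at infinite width. We know of no other proof of the finite-width bound.

In this work, we show that the bound requires no comparison of the two dynamics. A three-step estimate limits how far the prediction of any one model can move from its initial value. The network and its linearization start from the same prediction, so applying the estimate to each and adding proves the theorem. The argument gives a slightly stronger inequality, whose constants are optimal. The complete proof is in Appendix A and relies on no cited result.

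## 2 Preliminaries

This section fixes the setting, which is that of Rudner et al. [2019].

### 2.1 Natural Gradient Descent under MSE Loss

Consider a model $f_\theta(\cdot)$ with $p$ parameters and $k$ outputs, $n$ training inputs $\mathcal X$, and stacked targets $\mathcal Y\in\mathbb R^{nk}$. Along a parameter path $\theta_t$, write

$$
f_t=f_{\theta_t},\qquad r_t=f_t(\mathcal X)-\mathcal Y,\qquad J_t(\cdot)=\nabla_\theta f_{\theta_t}(\cdot),\qquad G_t(\cdot)=J_t(\cdot)J_t(\cdot)^\top .
$$

For a test input $x$, the Jacobians $J_t(x)$ and $J_t(\mathcal X)$ have sizes $k\times p$ and $nk\times p$. Norms are Euclidean for vectors and spectral for matrices, so $\|J_t(x)\|_2=\sqrt{\lambda_{\max}(G_t(x))}$.

**Assumption 1 (Overparameterization and Full Rank).** *We have $nk\le p$, and $G_t(\mathcal X)$ is positive definite for all $t\ge0$.*

Both conditions come from Assumptions 1 and 2 of Rudner et al. [2019]. Their theorem does not repeat the second, but its dynamics and its bound both involve inverting $G_t(\mathcal X)$.

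For a Gaussian likelihood with variance $\sigma^2$, the generalized inverse of the Fisher matrix is $\widetilde F^\dagger=n\sigma^2J_t(\mathcal X)^\top G_t(\mathcal X)^{-2}J_t(\mathcal X)$. The mean squared error (MSE) loss $\mathcal L=\frac1{2n}\|r_t\|_2^2$ has gradient $\frac1nJ_t(\mathcal X)^\top r_t$. Natural gradient descent with learning rate $\eta$ is therefore

$$
\dot\theta_t=-\eta\widetilde F^\dagger\nabla_\theta\mathcal L=-\gamma\,J_t(\mathcal X)^\top G_t(\mathcal X)^{-1}r_t,\qquad \gamma\overset{\text{def}}{=}\eta\sigma^2. \tag{1}
$$

As in the original analysis, we take a solution of (1) along which the chain rule $\dot f_t(\cdot)=J_t(\cdot)\dot\theta_t$ holds. This is automatic for continuously differentiable models. For nonsmooth activations, it suffices that the outputs are absolutely continuous in $t$ and that (1) and the chain rule hold for almost every $t$.

### 2.2 The Linearized Model

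The linearized model is

$$
\vartheta\mapsto f_0(\cdot)+J_0(\cdot)(\vartheta-\theta_0).
$$

It is trained by the same rule (1), starting from $\vartheta_0=\theta_0$, and we write $f_t^{\mathrm{lin}}$ for its prediction at time $t$. We need only two facts about it: its initial prediction is $f_0$, and its Jacobian is $J_0$ at all times. In particular, it satisfies Assumption 1 whenever the DNN does.[^1]

[^1]: These are the linearized dynamics in Equations (90) and (115) of Rudner et al. [2019]. The closed form printed in their Proposition 2 has a stray factor $\sigma^2$, which Appendix C corrects.

## 3 Displacement of Predictions under Natural Gradient Descent

In this section, we consider a single model. Fix a test input $x$ and define

$$
\kappa_s\overset{\text{def}}{=}\frac{\|J_s(x)\|_2}{\sqrt{\lambda_{\min}(G_s(\mathcal X))}}=\sqrt{\frac{\lambda_{\max}(G_s(x))}{\lambda_{\min}(G_s(\mathcal X))}}.
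$$

**Lemma 1 (Displacement Bound).** *Any model that is trained by (1) and satisfies Assumption 1 obeys*

$$
\|f_t(x)-f_0(x)\|_2\le\|r_0\|_2\,\gamma\int_0^t\kappa_s\,e^{-\gamma s}\,\mathrm ds\qquad\text{for all }t\ge0. \tag{2}
$$

*Proof.* See Appendix A. □

The ingredients of Lemma 1 are familiar. Exact exponential decay of the residual goes back to the continuous Newton method [Gavurin, 1958], and appears for DNNs in Rudner et al. [2019, Proposition 1] and Chen [2023, Theorem 2.1]. Turning residual decay into a bound on the distance traveled by the parameters is standard for gradient descent [Du et al., 2019, Oymak and Soltanolkotabi, 2019] and for natural gradient and Gauss–Newton methods [Zhang et al., 2019, Arbel et al., 2023, Cayci, 2024]. Litman and Guo [2026] bound the displacement of test predictions in terms of the decrease in training loss. Our contribution is the observation that a displacement estimate, used twice, yields the whole of the theorem below.

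## 4 Discrepancy between Linearized and True Predictions

Inequality (4) below is Theorem 1 of Rudner et al. [2019], with the same hypotheses and constants. Inequality (3) is the stronger form that our argument produces.

**Theorem 1 (Linearization Error at a Test Point).** *Let $(x,y)$ be a test pair, and set $g_t(x)=f_t(x)-y$ and $g_t^{\mathrm{lin}}(x)=f_t^{\mathrm{lin}}(x)-y$. Under Assumption 1 and MSE loss, for every initialization and every $t\ge0$,*

$$
\|g_t^{\mathrm{lin}}(x)-g_t(x)\|_2\le\|r_0\|_2\left(\kappa_0\,(1-e^{-\gamma t})+\gamma\int_0^t\kappa_s\,e^{-\gamma s}\,\mathrm ds\right). \tag{3}
$$

*Consequently,*

$$
\begin{aligned}
\|g_t^{\mathrm{lin}}(x)-g_t(x)\|_2\le{}&\|f_{\theta_0}(\mathcal X)-\mathcal Y\|_2\Bigg(\sqrt{\frac{\lambda_{\max}(G_0(x))}{\lambda_{\min}(G_0(\mathcal X))}}\,\big(1-e^{-\eta\sigma^2t}\big)\\
&+\eta\sigma^2\int_0^t\Bigg(\sqrt{\frac{\lambda_{\max}(G_0(x))}{\lambda_{\min}(G_s(\mathcal X))}}+\frac{\|J_0(x)-J_s(x)\|_2}{\sqrt{\lambda_{\min}(G_s(\mathcal X))}}\Bigg)e^{-\eta\sigma^2s}\,\mathrm ds\Bigg).
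\end{aligned} \tag{4}
$$

*Proof.* See Appendix A. □

The two terms of (3) bound the displacement of the linearized model and that of the DNN, respectively. Our proof shares two elementary facts with the original: residual decay and the smallest-eigenvalue estimate. It dispenses with three parts of the original argument:

- solving the linearized dynamics separately and matching them with the DNN on the training set (their Proposition 4 and Corollary 1);
- deriving and decomposing a differential equation for the gap (their Equations (115)–(118));
- bounding the difference of two kernels (their Lemma 1 and Equations (98)–(113)).

The statement at convergence follows as well.

**Corollary 1 (Linearization Error at Convergence).** *If $\int_0^\infty\kappa_se^{-\gamma s}\,\mathrm ds<\infty$, then $f_t(x)$ and $f_t^{\mathrm{lin}}(x)$ converge as $t\to\infty$, and (3) and (4) hold with $t=\infty$.*

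*Proof.* See Appendix B. □

This contains Corollary 3 of Rudner et al. [2019], because the integral is finite whenever the integral in their bound is. The next result shows that passing through $f_0(x)$ costs nothing in the worst case.

**Proposition 1 (Optimality of the Constants).** *For any $t>0$, inequality (3) becomes false if either of its two terms is multiplied by a constant smaller than one, even for $n=k=p=1$.*

*Proof.* See Appendix B. □

Both bounds can still be loose for a particular network. For a model that is affine in its parameters, the gap is zero, while the right-hand sides of (3) and (4) both equal $2\kappa_0\|r_0\|_2(1-e^{-\gamma t})$. Neither bound, therefore, shows that the gap vanishes at infinite width. That conclusion needs a real comparison of the two dynamics, such as the one in Karakida and Osawa [2020].

## 5 Conclusion

We derived the prediction error bound of Rudner et al. [2019] from one displacement estimate, applied to the network and to its linearization. The proof explains the two terms of the bound and gives a stronger version with optimal constants.

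# Supplementary Material

## Appendix A  Proof of the Discrepancy Bound

*Proof of Lemma 1.* By (1), $\dot r_s=J_s(\mathcal X)\dot\theta_s=-\gamma r_s$, so $r_s=e^{-\gamma s}r_0$. Taking the squared norm of (1) then gives

$$
\|\dot\theta_s\|_2^2=\gamma^2\,r_s^\top G_s(\mathcal X)^{-1}r_s\le\frac{\gamma^2e^{-2\gamma s}\|r_0\|_2^2}{\lambda_{\min}(G_s(\mathcal X))}. \tag{5}
$$

Hence

$$
\|\dot f_s(x)\|_2\le\|J_s(x)\|_2\,\|\dot\theta_s\|_2\le\|r_0\|_2\,\gamma\,\kappa_s\,e^{-\gamma s}, \tag{6}
$$

and integrating over $[0,t]$ yields (2). □

*Proof of Theorem 1.* The target $y$ cancels, so

$$
\|g_t^{\mathrm{lin}}(x)-g_t(x)\|_2\le\|f_t^{\mathrm{lin}}(x)-f_0(x)\|_2+\|f_t(x)-f_0(x)\|_2 .
$$

Both models start from $f_0$, so Lemma 1 bounds both terms. For the linearized model, the ratio in (2) is $\kappa_0$ at all times, and $\gamma\int_0^te^{-\gamma s}\,\mathrm ds=1-e^{-\gamma t}$. This proves (3). Inserting

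$$
\|J_s(x)\|_2\le\sqrt{\lambda_{\max}(G_0(x))}+\|J_0(x)-J_s(x)\|_2
$$

into the numerator of $\kappa_s$ under the integral gives (4). □

## Appendix B  Convergence and Optimality of the Constants

*Proof of Corollary 1.* By (6), applied to each model, $\dot f_s(x)$ and $\dot f_s^{\mathrm{lin}}(x)$ are integrable on $[0,\infty)$. Both predictions therefore converge, and we may let $t\to\infty$ in (3) and (4). □

*Proof of Proposition 1.* For $\varepsilon>0$, take

$$
f_\theta(z)=\theta-2\varepsilon\tanh(\theta z/\varepsilon),
$$

with training input $0$, training target $1$, initialization $\theta_0=0$, and test input $x=1$. Put $u=1-e^{-\gamma t}$.

At the training input, the model and its linearization both output their parameter. Thus $G_s(\mathcal X)=1$, $r_0=-1$, and $\theta_t=\vartheta_t=u$.

At the test input, $J_s(x)=1-2\operatorname{sech}^2(\theta_s/\varepsilon)$ lies in $[-1,1]$ and $J_0(x)=-1$. Each of the two terms of (3) is therefore at most $u$. On the other hand, $f_t^{\mathrm{lin}}(x)=-u$, so

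$$
|f_t(x)-f_t^{\mathrm{lin}}(x)|=2u-2\varepsilon\tanh(u/\varepsilon)\longrightarrow2u\qquad\text{as }\varepsilon\to0.
$$

If either term is multiplied by $c\in[0,1)$, the bound is at most $(1+c)u<2u$, and it fails for small $\varepsilon$. □

## Appendix C  The Closed Form of the Linearized Prediction

This appendix is not needed for the proofs above. It relates our notation to the formulas of Rudner et al. [2019].

The residual of the linearized model is $e^{-\gamma t}r_0$, by the first step of the proof of Lemma 1. Integrating its version of (1) gives

$$
f_t^{\mathrm{lin}}(x)=f_0(x)+\frac{1-e^{-\gamma t}}{n\sigma^2}\,\hat\Theta_0^{\mathrm{nat}}(x,\mathcal X)\big(\mathcal Y-f_0(\mathcal X)\big),
$$

where $\hat\Theta_0^{\mathrm{nat}}(x,\mathcal X)=n\sigma^2J_0(x)J_0(\mathcal X)^\top G_0(\mathcal X)^{-1}$ is their natural neural tangent kernel at initialization.

Their Equation (17) has the prefactor $1/n$ in place of $1/(n\sigma^2)$. The two formulas agree when $\sigma^2=1$, but in general the printed one cannot be meant in their theorem. To see this, take $f_\theta(z)=\theta z$ with training pair $(1,1)$, $\theta_0=0$, and $x=1$. The printed formula would give a gap of $|\sigma^2-1|(1-e^{-\gamma t})$, whereas (4) allows only $2(1-e^{-\gamma t})$, a contradiction for $\sigma^2>3$. Their proof uses the linearized differential equation, as ours does, and is unaffected.

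Finally, their Assumption 3 could be read as evaluating the linearized model at the DNN's own parameters $\theta_t$. Inequality (4) holds under this reading too. The gap then starts at zero and has derivative $(J_0(x)-J_s(x))\dot\theta_s$, so (5) bounds it by the term of (4) containing $\|J_0(x)-J_s(x)\|_2$ alone.
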